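# THE NUMBER OF OBSERVATIONS NEEDED TO LOCATE A MAXIMUM UNDER BLUM'S CONDITIONS

Claude

*Autonomous unpublished manuscript*

**1. Summary.** A regression function of $k$ variables is observed with standard normal errors. It has bounded second derivatives, a single critical point $\theta$, and a gradient that points inward outside the unit ball. As in Blum's convergence theorem, at distance $\epsilon$ or more from $\theta$ the gradient has length at least $\rho$ and the value is at least $\rho$ below the maximum.

For fixed $k$ and fixed small $\epsilon$, we study the minimax number of observations needed to locate $\theta$ within $2\epsilon$, as $\rho\to0$. Up to a factor $\rho^{o(1)}$, this number is $\rho^{-(k+3)/2}$ for $k\le5$, $\rho^{-4}$ for $5\le k\le8$, and $\rho^{-6+24/(k+12)}$ for $k\ge20$. The threshold 20 is exact: for every $k\le19$ the last bound can be improved by a power of $\rho$. The exact exponent for $9\le k\le19$ is not determined.

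**2. Introduction.** Blum [1] extended the method of Kiefer and Wolfowitz [2] to several variables. His Theorem 3 gives almost sure convergence without concavity. Its main hypothesis is that, away from the maximum, the gradient and the loss in value are bounded below by a number $\rho$. We ask how many observations a small $\rho$ must cost, whatever method is used.

Write $D(x)$ for the gradient of $M$. Consider all $M\in C^2(\mathbb R^k)$ satisfying:

(i) the Hessian has operator norm at most 1;

(ii) $D$ vanishes at only one point $\theta$, and $\langle D(x),x\rangle<0$ for $\|x\|\ge1$;

(iii) $\|x-\theta\|\ge\epsilon$ implies $\|D(x)\|\ge\rho$ and $M(x)\le M(\theta)-\rho$.

These functions satisfy Blum's hypotheses. The second half of (ii) is added to confine the problem to a bounded region.

A procedure chooses points sequentially, possibly at random, and observes $M$ there with independent $N(0,1)$ errors. Let $n_k(\rho)$ be the least number of observations with which some procedure comes within $2\epsilon$ of $\theta$ with probability at least $9/10$, for every such $M$. Throughout, $k$ and $\epsilon\le\epsilon_0(k)$ are fixed and $\rho$ is small. Put
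$$\kappa=6-\frac{24}{k+12},\qquad q=\frac k2+2,\qquad b=\frac q{q+3}.$$
Theorems 1–4 give the following.

| dimension | $n_k(\rho)$ |
|---|---|
| $k\le5$ | of order $\rho^{-(k+3)/2}$, within a logarithm |
| $6\le k\le8$ | $\rho^{-4+o(1)}$ |
| $9\le k\le19$ | between $c\rho^{-4}$ and $\rho^{-\kappa+\delta}$, for some $\delta>0$ |
| $k\ge20$ | $\rho^{-\kappa+o(1)}$ |

Ascent with Blum's $k+1$ design points, each observed repeatedly, gives the exponent 6 (Section 5). Thus for $k\ge20$ this exponent can be lowered by $24/(k+12)$ and no more.

For a nondegenerate maximum, optimal rates were found by Chen [3] and by Polyak and Tsybakov [4], and their exponents do not depend on $k$. Global search using smoothness alone gives the exponent $(k+4)/2$; see [5]. The lower bounds of Arjevani et al. [6] for nonconvex problems concern noisy gradients and let the dimension grow with the accuracy.

The closest work concerns *exact* observations in fixed dimension. It begins with Vavasis [7] and continues with the trapping of gradient curves by hyperplanes [8], [9]. Recently gradient descent has been proved optimal for finding stationary points in sufficiently large fixed dimension [10], [11]; nested constructions are used in [11]. Those results do not determine the cost of noise, because a procedure can choose a different accuracy at each point. Our construction has to defeat all accuracies at once.

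Our procedures use the hyperplane idea just mentioned and Aldous's idea [12] of starting a local search from the best point of a random sample. The smoothing in Section 3 is that of Lasry and Lions [13].

The letters $c,C$ denote positive constants independent of $\rho$.

**3. Functions built from a ridge and terraces.** Write $x=(t,y)$ with $y\in\mathbb R^{k-1}$, and call $t$ the time. Put $v=1/(100k)$ and $h_0=(100/v)^2$. Let $\gamma:\mathbb R\to\mathbb R^{k-1}$ be piecewise linear and zero for $t\le0$, with $v$-Lipschitz coordinates.

The *ridge* consists of the points $(t,\gamma(t))$, $0\le t\le E$, with height $h=t+h_0$. Here $E\ge1$, and the end of the ridge is $\theta=(E,\gamma(E))$. A *terrace* with root time $\tau\in[0,E]$ is a set
$$\{(t,y):\ \tau\le t\le\tau',\ |y_i-\gamma_i(\tau)|\le\beta_i(t)\text{ for all }i\},$$
where the half-widths $\beta_i\ge0$ are $v$-Lipschitz and vanish at $\tau$. Its height is $h=\tau-\Lambda(t-\tau)$. The slope $\Lambda\ge1$ equals 1 unless otherwise stated.

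Given the ridge and finitely many terraces, let
$$F(x)=\max\{h(z)-\|x-z\|^2\},\tag{3.1}$$
the maximum being over all these pieces and their points. Call the maximizers *active*. The function $F+\|x\|^2$ is convex, and the generalized gradient $\partial F(x)$ is the convex hull of the vectors $2(z-x)$ with $z$ active.

Call $x$ *regular* if, whenever a terrace has an active point of time $t'$, that terrace contains $(t',\gamma(t'))$.

**LEMMA 1.** *We have $F(x)=F(\theta)-\|x-\theta\|^2$ for $\|x-\theta\|<1/4$. If $x$ is regular and $p\in\partial F(x)$, then $\|p\|\ge c\min(1,\|x-\theta\|)$, where $c$ depends only on $k$.*

PROOF. For an active point write $z-x=(d,w)$ and $t'=t+d$. The root of a terrace is never active, since the ridge is higher there. Varying $t'$ gives
$$\begin{aligned}d&\le-\tfrac12+v|w|_1&&\text{on a terrace},\\ d&\le\tfrac12+v|w|_1&&\text{on the ridge, if }t'>0,\\ d&\ge\tfrac12-v|w|_1&&\text{on the ridge, if }t'<E.\end{aligned}\tag{3.2}$$
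Where the half-widths are constant, the first bound becomes $d\le-\frac12$. If $t\le-\frac14$, all active points have $d\ge\frac14$ and we are done. Otherwise the second bound holds also when $t'=0$.

Suppose an active ridge point is within distance 10 of $x$, as happens when $\|x-\theta\|<1/4$. Then $F(x)\ge t+h_0-110$. Terraces contribute at most $t+\frac14$, so all active points are on the ridge and have $\|w\|\le11$. Those other than $\theta$ have $d\ge\frac38$. Hence for $t\le E-\frac14$ all have $d\ge\frac14$, while for $t>E-\frac14$ only $\theta$ is active.

In the remaining case take $e=(-1,e_1,\dots,e_{k-1})$, where $e_i=\pm1$ is the sign of $\gamma_i(t)-y_i$. By regularity, $w_i$ lies between $0$ and $\gamma_i(t')-y_i$. Therefore
$$e_iw_i\ge|w_i|-2v|d|,\tag{3.3}$$
and $\langle e,z-x\rangle\ge-d-2kv|d|+|w|_1$. By (3.2) this is at least $\frac14$ for every active point, since those on the ridge have $\|z-x\|>10$. ∎

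The next lemma says that a terrace hides the points deep inside it.

**LEMMA 2.** *Let $L$ be large, and let $z$ be a point of any piece, of time $t'$. Suppose that the ball of radius $5\sqrt L$ about $z$ lies in a terrace $T$ of slope 1 and root time at least $t'-9L$. Let $F_T$ be (3.1) formed from $T$ alone. Then $h(z)-\|x-z\|^2-F_T(x)$ is at most $20L$, and it is negative if $\|x-z\|\ge5\sqrt L$.*

PROOF. The height of $T$ at $z$ is at least $t'-18L$, while $h(z)\le t'+h_0$. Moving from $z$ a distance $5\sqrt L$ toward $x$ loses at most $5\sqrt L$ in height and reduces the squared distance by at least $25L$. ∎

We now pass to smooth functions. If $F+2\|x\|^2$ is convex, put
$$G(x)=\min_{\bar x}\{F(\bar x)+4\|x-\bar x\|^2\}.$$
The minimizer $\bar x$ is unique. By the standard properties of this envelope, $\nabla G$ is 8-Lipschitz and $\nabla G(x)=8(x-\bar x)\in\partial F(\bar x)$. If $F'\le F$ is a second such function, with envelope $G'$ and minimizer $\bar x'$, then
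$$0\le G(x)-G'(x)\le(F-F')(\bar x'),\qquad 2\|\bar x-\bar x'\|^2\le(F-F')(\bar x').\tag{3.4}$$
Both bounds follow by using $\bar x'$ as a competitor, the second by strong convexity.

Call $F$ *admissible at scale $R$* if $F+2\|x\|^2$ is convex, the conclusions of Lemma 1 hold at every $x$, and $\|p+2x\|\le C(k)R$ for all $p\in\partial F(x)$. Then $G$ is quadratic near $\theta$, and
$$\|\nabla G(x)\|\ge c\min(1,\|x-\theta\|),\qquad \|\nabla G(x)+\tfrac83x\|\le CR.$$
Following the gradient curve from $x$ gives $G(\theta)-G(x)\ge c(\|x-\theta\|-1)$. These properties survive convolution with a sufficiently narrow smooth symmetric kernel.

Consequently, after this convolution, $M(x)=\lambda^2G(x/\lambda)/8$ satisfies (i)–(iii) for suitable $\lambda=C\rho/\epsilon$ and $R=c(k)/\lambda$. Observing $M$ amounts to observing $G$ with error variance $\sigma^2\asymp\rho^{-4}$. The convolution changes $G$ uniformly as little as we please, so it can be ignored in testing arguments. If two possible maxima of $G$ are $c(k)R$ apart and $\epsilon\le\epsilon_0(k)$, a successful procedure must distinguish them.

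**4. Lower bounds.** A single ray suffices in low dimensions.

**THEOREM 1.** *For every $k$, $n_k(\rho)\ge c\rho^{-\min\{(k+3)/2,\,4\}}$.*

PROOF. Take one terrace, with $0\le t\le3R$ and $\beta_i=vt$. Let $\gamma(t)=t\xi$ for $t\ge0$, with $\xi$ uniform on $[-v/2,v/2]^{k-1}$. Let $E$ be $R$ or $2R$ with equal probabilities. By Lemma 1, $F$ is admissible.

Let $F'$ come from the terrace alone. Ridge points of bounded time contribute $O(1)$ to $F-F'$. Apply Lemma 2 with $L=t'$ to the others. They contribute at most $Ct$, and only if $1\le t\le CR$ and $\|y-t\xi\|\le C\sqrt t$. That event has probability at most $Ct^{-(k-1)/2}$. By (3.4),
$$\sup_x\mathbb E(G-G')^2(x)\le C(1+R^{(5-k)/2}).$$

If the observations come from $G'$, they are independent of $(\xi,E)$. The Kullback–Leibler divergence of that joint law from the true one is therefore at most $Cn(1+R^{(5-k)/2})/\sigma^2$. By Pinsker's inequality, this must exceed a positive constant if $E$ is to be guessed with probability $4/5$. ∎

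**THEOREM 2.** *If $k\ge20$, then $n_k(\rho)\ge\rho^{-\kappa+o(1)}$.*

PROOF. We build a long ridge inside nested terraces and then fold it into a ball.

*Step 1: construction.* Fix $J\ge1$ and let $L\to\infty$. Put $L_0=L$ and
$$L_j=L_{j-1}^b,\qquad W_j=L_j^{(q+3)/(k-1)},\qquad U_j=L_{j-1}^{(q-1/2)/(k-2)}.$$
For $1\le j\le J$,
$$W_j^{k-1}=\sqrt{L_{j-1}}\,U_j^{k-2}=L_{j-1}^{-3}W_{j-1}^{k-1},\tag{4.1}$$
$$\sqrt{L_{j-1}}\ll W_j\ll U_j\ll W_{j-1}\ll L_j.\tag{4.2}$$
The last relation is equivalent to $(k+10)^2<2(k+4)(k-1)$, that is, to $k\ge20$.

A *block of level $j$* is a time interval $[\tau,\tau+10L_j]$ with centre $P=\gamma(\tau)$. Measure time in it from $\tau$, in units of $L_j$. It carries a terrace during $[0,9]$, whose half-widths start by growing at rate $v$ to $W_j$.

If $j<J$, fill $[1,2]$ from the left with as many consecutive blocks of level $j+1$ as fit. The first of these *children* has centre $P$. During the $m$th, $\gamma$ will be taken to a point $Z_m$ uniform on
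$$P+W_j\left((-1)^m[\tfrac18,\tfrac14]\times[-\tfrac14,\tfrac14]^{k-2}\right).$$

If $j\ge1$, the terrace then flattens into a sheet, which the ridge leaves at a random place:

- During $[3,4]$, $\gamma_1$ returns to $P_1$.
- During $[4,5]$, $\beta_1$ shrinks to $\sqrt{L_{j-1}}$.
- During $[5,6]$, the other half-widths grow to $U_j$.
- During $[6,7]$, the last $k-2$ coordinates of $\gamma$ are shifted by a vector uniform on $[-U_j/4,U_j/4]^{k-2}$.
- At a time $\chi$ uniform on $[7,8]$, $\gamma$ sets out for the point $Z_m$ prescribed by the parent. This *exit move* lasts $W_{j-1}/v$ in the original time units.

All these changes are linear in time, and nothing else moves. The end time $E$ takes with equal probabilities two values, one in $[3L,4L]$ and one in $[7L,8L]$, to be fixed in Step 4. All random choices are independent.

By (4.2), all speeds are at most $v$. Moreover, Lemma 2 applies to a terrace of level $j$, with $L_j$ for $L$, at every point of its descendants' terraces. It also applies at ridge points from time $\tau+2W_j/v$ until the exit. For level 0, read $E$ for the exit time.

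*Step 2: the gradient.* We extend Lemma 1 to irregular $x$. For such $x$, some active point $z^*$ lies in a sheet, of level $j$ say, which $\gamma$ has already left. Put $r=\sqrt{L_{j-1}}$. The time of $z^*$ is at least $\chi+r/v$.

By Lemma 2 for the parent, $\|x-z^*\|<5r$. Hence $x$ is deep inside the parent's terrace, and all active points are within $5r$ of $x$. They lie on the sheet, on the parent's terrace, or on the ridge after time $\chi$; earlier ancestors are lower than the parent. Points of the first two kinds have $d\le-\frac12$. This settles the case in which no ridge point is active.

Otherwise, since $|\gamma_1'|\ge v/8$ during the exit move, all the times involved are $\chi+O(r)$. The last $k-2$ coordinates of $\gamma$ are then still within the sheet, so (3.3) holds for $i\ge2$. Suppose by symmetry that $\gamma_1'>0$. Choose $e$ as in Lemma 1, except that $e_1=-1$ if $y_1\ge\gamma_1(t)$ and $e_1=0$ otherwise.

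Active terrace points have $e_1w_1\ge0$, and hence $\langle e,z-x\rangle\ge\frac14$. Because a terrace is active, active ridge points have $|w|_1\ge\sqrt{h_0}/2$. If $e_1=-1$, they are treated as in Lemma 1. If $e_1=0$, we use $w_1\ge-v|d|$ and $d=\frac12-\langle\gamma',w\rangle$ to get
$$\langle e,z-x\rangle\ge-\tfrac12+\tfrac v8|w|_1-3kv|d|\ge\tfrac v{16}|w|_1-1\ge1.$$
Thus the conclusions of Lemma 1 hold everywhere.

*Step 3: the unexplored part.* Let $\Sigma$ be the set of times $\tau+2L_J$, over all blocks of level $J$. These times are at least $L_J$ apart, and $|\Sigma|\ge cL/L_J$.

For $s\in\Sigma$, form $F_s$ from the ridge up to time $s$ and the terraces with root time at most $s$. Let $\mathcal G_s$ be generated by $\gamma$ up to time $s$. We claim that
$$\mathbb E\{(F-F_s)^2(t,y)\mid\mathcal G_s\}\le\varphi(t-s),\tag{4.3}$$
where
$$\varphi(u)=CL_J^2\,1_{\{|u|\le11L_J\}}+C\sum_{j=0}^JL_j^{-1}1_{\{|u|\le11L_j\}}.$$

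Let $B_0\supset\dots\supset B_J$ be the blocks containing $s$, with exit times $\chi_j$. A point $z$ omitted from $F_s$ is of one of two kinds.

(a) *Its time lies between the end of $B_{j+1}$ and $\chi_j$*, or between $s$ and $\chi_J$ when $j=J$. By Lemma 2 it contributes at most $20L_j$, and only within distance $5\sqrt{L_j}$. For $j=J$ this gives the first term of $\varphi$.

For $j<J$, we show that a given $x$ is that close to such a point with conditional probability $O(L_j^{-3})$. At most two future children of $B_j$ are involved. Their centres are independent of $\mathcal G_s$, with density $O(W_j^{1-k})$. By (4.1), the sections of their terraces have volume $O(L_j^{-3}W_j^{k-1})$, even after enlargement by $O(\sqrt{L_j})$. This accounts for all points inside those terraces.

The remaining points are on the ridge. The last $k-2$ coordinates of $\gamma(\min(t,\chi_j))$ are a convex combination of those of at most two future points $Z_m$, plus an offset. The weights and offset are independent of these $Z_m$. So the probability is $O((\sqrt{L_j}/W_j)^{k-2})$, which is again $O(L_j^{-3})$.

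(b) *It is on the ridge between $\chi_j$ and the end of $B_j$, with $j\ge1$.* Put $r=\sqrt{L_{j-1}}$. The point contributes at most $20L_{j-1}$, and only if $t\ge\chi_j-5r$ and $\|y-\gamma(t)\|\le10r$.

The probability that this happens with the exit move finished by time $t$ is $O((r/W_{j-1})^{k-1})=O(L_{j-1}^{-11/2})$. Otherwise, given the first coordinate of the destination, the value of $y_1$ confines $\chi_j$ to an interval of length $O(r)$. Given both of these variables, the other coordinates of $\gamma(t)$ have density $O(U_j^{2-k})$. The probability is therefore at most
$$C(r/L_j)(r/U_j)^{k-2}=CL_j^{-1}L_{j-1}^{-2}.$$

Multiplying the probabilities by the squared contributions proves (4.3). Since $\chi_i\ge s+5L_i$ for $i\ge1$, the same classification gives the deterministic bound
$$(F-F_s)(t,y)\le20L_{j-1}\quad\text{if }|t-s|\le11L_j,\ j\ge1.\tag{4.4}$$

*Step 4: folding.* Put $R=(LW_0^{k-1})^{1/k}=L^{(k+12)/(2k)}$, so that $\sqrt L\ll W_0\ll R\ll L$. Let $R_1$ be a large constant multiple of $R$. The constants in this step depend only on $k$.

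Construct a unit-speed curve $\Gamma$ of length $10L$ as follows. Run along the first axis from $0$ to $2R_1$. Then traverse, row by row and layer by layer, a cubic grid of spacing $CW_0$ and side $O(R)$, never decreasing the first coordinate. Round the corners smoothly. Add to the first coordinate a drift of $R/L$ per unit length, and reparametrize. The drift decreases no distances, and now $\Gamma_1'\ge cR/L$.

Let $\nu_i(t)$ be a parallel orthonormal normal frame along $\Gamma$, and put
$$\Phi(t,y)=\Gamma(t)+\sum_i y_i\nu_i(t),\qquad |y|_\infty\le3W_0.$$
If the grid spacing is a large enough multiple of $W_0$, this map is injective and its derivative is within $1/10$ of an orthogonal matrix. Its second derivatives are $O(1/W_0)$, and $\partial_t\Phi$ is parallel to $\Gamma'$. We take it to be the identity along the initial segment.

Call the image of $\Phi$ the *tube*, and the part with $|y|_\infty\le2W_0$ and $t\le9.5L$ the *core*. Choose the two values of $E$ in the middle of straight portions of $\Gamma$. The corresponding points $\Phi(\theta)$ have first coordinates in two fixed intervals at distance at least $cR$.

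Let $B$ be (3.1) for a single terrace with $0\le t\le4R_1$, $\beta_i=vt$ and slope $\Lambda=L/R$. Define $\tilde F=\max(F,B)$ for $x_1\le R_1$. For $x_1\ge R_1/2$, define $\tilde F=\max(F\circ\Phi^{-1},B)$ in the tube and $\tilde F=B$ outside it.

In the latter part of the tube, $B=-\Lambda x_1+\Lambda^2/4$, which lies between $-CL$ and $-20L$. Since $W_0^2\gg L$, the function $B$ is the larger one off the core. For the same reason, the two definitions agree where both apply. We check that $\tilde F$ is admissible at scale $R$.

For $x_1\le R_1$, it is a function of the form (3.1). Its active points have time at most $2R_1$, because $R_1^2\gg L$. So Lemma 1 applies.

Now let $x_1>R_1/2$. Where $F\circ\Phi^{-1}\ge B-1$, the active points of $F$ are at distance $O(\sqrt L)=o(W_0)$. Hence $\tilde F$ is locally a maximum of functions with Hessian at least $-4I$. The bound on $\|p+2x\|$ follows too. For the lower bound on $\|p\|$ there are three cases.

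- If $F\circ\Phi^{-1}>B$, use Step 2 and the chain rule.
- If only $B$ matters, its active point is unique by convexity of its terrace, and (3.2) suffices.
- If the two are equal, then $F\le-20L$. By Lemma 2 only the terrace of level 0 is active, so $d\le-\frac12$. Both functions therefore increase at rate at least $c$ in the direction $-\Gamma'(t)$.

*Step 5: information.* Fold $F_s$ in the same way. Let $G,G_s$ be the envelopes of $\tilde F,\tilde F_s$, with minimizers $\bar x,\bar x_s$. Define the *charge* of an observation at $x$ by $c_s(x)=\varphi(t(\bar x_s)-s)$ if $\bar x_s$ is in the core, and by $c_s(x)=0$ otherwise. Here $t(\cdot)$ is time in the tube.

The charge is $\mathcal G_s$-measurable. By (3.4) and (4.3),
$$\mathbb E\{(G-G_s)^2(x)\mid\mathcal G_s\}\le c_s(x).$$
Suppose that $\bar x_s$ is in the core and $|t(\bar x_s)-s|\le11L_j$ with $j\ge1$. Then (3.4) and (4.4) give $\|\bar x-\bar x_s\|\le C\sqrt{L_{j-1}}$. So $\bar x$ is in the tube and $|t(\bar x)-s|\le12L_j$. As $\bar x$ does not depend on $s$, this happens for $O(L_j/L_J)$ values of $s$. The same count is trivial for $j=0$. Hence, for every realization and every $x$,
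$$\sum_{s\in\Sigma}c_s(x)\le CL_J^2.$$

Consider a procedure that guesses $E$ from $n\le c\sigma^2L/L_J^3$ observations. For small $c$, some $s$ has expected total charge at most $\sigma^2/128$. Halt the procedure just before that charge would exceed $\sigma^2/16$. This changes its behaviour with probability at most $1/8$.

If the halted procedure observes $G_s$, its design is independent of the remaining random choices, given $\mathcal G_s$. It therefore guesses $E$ with probability at most $1/2$. The divergence of this joint law from the true one is at most
$$(2\sigma^2)^{-1}\,\mathbb E\sum_ic_s(x_i)\le1/32.$$
By Pinsker's inequality, the original procedure succeeds with probability at most $\frac12+\frac18+\frac18$.

Thus $n_k(\rho)\ge c\rho^{-4}L^{1-3b^J}$, where $L\asymp\rho^{-2k/(k+12)}$. Since $J$ is arbitrary, the theorem follows. ∎

**5. Procedures attaining the bounds.** Put $N=1/\rho$ and replace $M(x)$ by $N^2M(x/N)$. The Hessian bound is unchanged, and $\|D\|\ge1$ at distance $\epsilon N$ or more from $\theta$. Stopping within $2\epsilon N$ of $\theta$ will be called *correct*.

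Gradient curves starting in the ball $\|x\|\le N$ stay there and converge to $\theta$. After every move we project onto this ball, which by (ii) does not decrease $M$. We use four operations.

*Reading.* For $a\le N^2$, averaging $CN^4a^{-2}\log N$ observations gives a value $M_a(x)$ within $a$ of $M(x)$, except with probability $N^{-C'}$. We say that this *costs* $a^{-2}$. Only polynomially many readings will be made, so we may assume that all are accurate. We round them to rational numbers and store them for reuse. Only countably many readings are then possible, and we may regard the functions $M_a$ as fixed in advance.

*Climbing.* Readings at Blum's points $x,x+cu_1,\dots,x+cu_k$, where the $u_i$ are the coordinate vectors, estimate $D(x)$ within $\frac14$ at cost $O(1)$. If the estimate is shorter than $\frac34$, we stop, correctly. Otherwise a step of length $\frac12$ in its direction gains at least $\frac18$. Climbing alone costs $O(N^2)$, which gives the exponent 6.

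*Sampling.* From a set of $P$ points draw $\lceil(P/K)\log N\rceil$ at random, and let $y$ have the largest reading $M_a$. Except with probability $1/N$, at most $K$ points of the set have $M>M(y)+2a$.

*Exploring.* For $a\ge k$, let $\mathcal L_a$ be the cubic lattice whose mesh is the largest power of 2 not exceeding $\sqrt{a/k}$. Call two of its points adjacent if they differ by at most three meshes in each coordinate. Assign to $m$ lattice points the *volume* $ma^{k/2}$.

The *shadow* of a point $x$ is the highest vertex of the smallest lattice face containing $x$. Since $x$ is a convex combination of these vertices, (i) shows that its shadow has value at least $M(x)-a$. The shadows of a continuous curve form a connected set. So do the shadows of a sequence of climbing steps, or of a connected subset of a finer lattice.

Given a region and a threshold $\ell\le M(x)-2a$, call a lattice point of the region *open* if $M_a\ge\ell$ there. To explore from $x$ is to list, by breadth-first search from the vertices around $x$, the open component containing its shadow. Listing volume $V$ costs $O(Va^{-q})$.

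Unless stated otherwise, $\ell=M_a(x)-3a$. The component then contains the shadows of the gradient curve from $x$ until they leave the region. It contains no point with $M<M(x)-5a$.

An *ascent of size $a$* is a routine which, from any starting point and with probability $1-o(1)$, gains at least $a$ or stops correctly.

**LEMMA 3.** *Let $k\le a\le N^2$. If an ascent of size $8a$ costs $B$, then a correct stop can be reached with probability $1-o(1)$ at cost $2B+C(N/\sqrt a)^{k/2}a^{-2}\log N$.*

PROOF. Sample the $P\asymp(N/\sqrt a)^k$ points of $\mathcal L_a$ in the ball of radius $2N$, with $K=\sqrt P$. Ascend from the best one, and then explore in that ball. The component has at most $K$ points and contains the shadow of $\theta$. Its point of largest reading is within $3a$ of the maximum value. A second ascent from there must therefore stop. ∎

Put $H=N^{2k/(k+12)}$, so that $(N/\sqrt H)^k=H^6$ and $N^4H=\rho^{-\kappa}$.

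**THEOREM 3.** *For every $k$,*
$$n_k(\rho)\le C\rho^{-\kappa}\log^2(1/\rho)\quad\text{and}\quad n_k(\rho)\le C\rho^{-(k+3)/2}\log(1/\rho).$$
*For $k\le8$, also $n_k(\rho)\le\rho^{-4-o(1)}$.*

PROOF. For the first bound, use Lemma 3 with $a=H$ and ascend by climbing.

For the second, put $a=\epsilon N/4$. Use hyperplanes of $\mathcal L_a$ to cut space into cubes of diameter between $\epsilon N/4$ and $\epsilon N/2$. Read all lattice points of these hyperplanes in the ball of radius $2N$, at cost $O(N^{(k-1)/2-2})$, and move to the best. Call the resulting point $x$.

If $\|x-\theta\|>2\epsilon N$, the gradient curve from $x$ gains at least $4a$ before meeting the boundary of the cube containing $\theta$. The shadow of that meeting point would have had a better reading. So $x$ is a correct stop.

For the third bound, fix $J\ge2$ and put $R_j=N^{j/J}$. For $1\le j<J$ we construct an ascent of size $R_j$, with displacement $O(R_{j+1})$ and cost $N^{O(1/J)}$. For $j=1$, climb.

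For $j>1$, put $a=R_{j-1}/16$. Sample $\mathcal L_a$ in a ball of radius $CR_j$ about the current point $x$, with $K=\sqrt P$. If the best reading exceeds $M_a(x)+3a$, move there and repeat. Each such move gains at least $a$, so $O(N^{1/J})$ of them complete the ascent.

Otherwise at most $K$ points of the ball have $M>M(x)+7a$. Apply the preceding ascent, reaching $x'$, and explore in the ball. At most $K$ points are found. If one has reading at least $M_a(x')+R_j$, move there. If none does, the gradient curve from $x'$ comes within $\epsilon N$ of $\theta$ in length $2R_j=o(N)$, so stopping at $x'$ is correct.

The added cost is $N^{O(1/J)}a^{k/4-2}$, which is $N^{O(1/J)}$ for $k\le8$. Finally apply Lemma 3 with $8a=R_{J-1}$, and let $J$ be large. ∎

**6. The case of at most nineteen variables.** We now show that the restriction in Theorem 2 is necessary. The idea is that a region in which progress is slow must have large volume. For $k\le19$ it is then large enough to be found by sampling from a distance.

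**THEOREM 4.** *If $k\le19$, there is $\delta>0$ such that $n_k(\rho)\le\rho^{-\kappa+\delta}$ for all small $\rho$.*

PROOF. For some small $\eta>0$, we construct an ascent of size $\frac12H^{1+2\eta}$ at cost $O(H^{1-\eta}\log N)$. Lemma 3 with $a=H^{1+\eta}$ then proves the theorem. Numerical parameters are rounded to powers of 2 without comment. For a cube $Q$, let $Q^*$ be the concentric closed cube with 11 times its side.

*Step 1: the ascent.* Put $a_0=H^{1-\eta}$. Read the starting point and $H^{3-3\eta}\log N$ random points of $\mathcal L_{a_0}$ in the ball of radius $2N$. Climb $100a_0$ steps from the best of these, reaching $x_1$.

Let $\ell_0$ be the largest multiple of $a_0$ not exceeding $M_{a_0}(x_1)-3a_0$. Let $S$ be the set of points of $\mathcal L_{a_0}$ in that ball which are open at threshold $\ell_0$. With probability $1-o(1)$,
$$\operatorname{vol}S\le H^{q+1+O(\eta)}.\tag{6.1}$$

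Define the *net gain*
$$g(x,y)=M(y)-M(x)-H^{-6\eta}\|y-x\|.$$
It satisfies $g(x,z)\ge g(x,y)+g(y,z)$.

A *trial* from $x$ produces candidate points in one of three ways. Its parameters include $\sqrt H\le R\le R'\le H^{0.8}$, and we write $a=RH^{-5\eta}$.

I. Climb $100a$ steps to $x'$. Explore $\mathcal L_a$ within distance $5R$ of $x$, listing at most $a^3$ points, which are the candidates. If the component is exhausted and no reading reaches $M_a(x')+3R$, stop at $x'$. This stop is correct, as in Theorem 3, because $R=o(N)$.

II. Let $Q$ be the dyadic cube of side $R$ containing $x$, and let $h\in[a,a_0]$ be a further parameter. Explore $\mathcal L_h$ in $Q^*$ from the vertices around $x$, up to a given volume. Do this for every threshold that is a multiple of $h$ within $hH^{4\eta}$ of $M_h(x)$. Each time, draw a given number of candidates from $\mathcal L_a$ in the cells touching the listed points.

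III. Let $Q$ be the dyadic cube of side $R'$ containing $x$. Read $m_1$ random points of $\mathcal L_{a_0}\cap Q^*$, and keep up to $m_2$ that lie in $S$. For each kept point, and each dyadic cube $Q_1$ of side $R$ with $Q_1^*$ containing it, list its component in $S\cap Q_1^*$ up to a given volume. Each time, draw $m_3$ candidates from a lattice $\mathcal L_h$ in the cells touching the listed points.

Each trial also has a target $G\in[H^{4\eta},H^{1+2\eta}]$. It reads $x$ and the candidates to accuracy $G/10$. If the best apparent net gain is at least $G/2$, we move to that candidate, and the true net gain is at least $G/4$. The trial is abandoned if its cost would exceed $GH^{-4\eta}$. All parameters are bounded by a power of $N$, so there are $(\log N)^{O(1)}$ trials.

The ascent now runs for $2H^{1-\eta}$ rounds. In each round, choose a trial uniformly, perform it with probability $H^{4\eta}/G$, and then climb one step. A round has expected cost $O(1)$, so by Markov's inequality the total cost may be capped at $H^{1-\eta}\log N$.

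Call the starting point $x_i$ of a round a *station* if $M(x_i)\le M(x_1)+H^{1+2\eta}$. We have
$$g(x_i,x_j)\ge(j-i)/9\qquad(i<j).\tag{6.2}$$
A station is *easy* if some trial from it has probability at least $\frac12$, within its budget, of stopping correctly or finding a candidate of net gain at least its target. Otherwise it is *hard*.

Count a correct stop as gaining the target. A round at an easy station then has expected gain at least $H^{4\eta}/(\log N)^{O(1)}$, even if gains are truncated at the target. The expected number of easy stations is therefore at most $H^{1-2\eta}(\log N)^{O(1)}$.

It remains to prove that, for some $\eta$ and all large $H$, (6.1) permits fewer than $H^{1-\eta}$ hard stations. Suppose not. Take a sequence of counterexamples with $\eta\to0$ and $H^\eta\to\infty$. Write $X\lesssim Y$ for $X\le H^{o(1)}Y$ along this sequence.

*Step 2: hard stations require volume.* Let $a\le h\le a_0$, and let $Q_1$ be a dyadic cube of side $R$. Suppose that an open component $K$ of $\mathcal L_h\cap Q_1^*$ contains the shadows of $\nu\ge1$ hard stations of $Q_1$. Suppose also that its threshold is at least $2h$ below their values and is among those tried in type II from the earliest of them, $x$. We claim that
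$$\operatorname{vol}K\gtrsim\nu\min(h^q,R^{q+3}).\tag{6.3}$$

From a hard station $x_i$, the trial of type I with target $R$ costs $O(a)$, so it is not abandoned. It must therefore list $a^3$ points. These form a set $A_i$ of volume $a^{q+1}$, on which $g(x_i,\cdot)\ge a$ and $M\le M(x_i)+2R$. They are joined to $x_i$ through points no lower than $x_i$. Hence their shadows lie in $K$.

If $\nu\le200R$, take the set $A_i$ belonging to $x$. Otherwise take the union of the sets belonging to every $20R$th station in the later half; these sets are disjoint by (6.2). With $\mu=\max(\nu,R)$, we obtain in both cases a set of volume $\gtrsim\mu R^q$ on which $g(x,\cdot)\gtrsim\mu$.

A trial of type II finds a point of this set, with probability at least $\frac12$, at cost
$$\lesssim\operatorname{vol}K\cdot(h^{-q}+\mu^{-3}R^{-q}).$$
Since $x$ is hard, this quantity is $\gtrsim\mu$. This proves (6.3).

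*Step 3: choice of a cube.* Put $\xi=10^{-6}$. Consider dyadic cubes of sides $H^{r_i}$, where $r_i=\frac12+i\xi\le0.8$. Apply the pigeonhole principle at each scale, from the smallest up, and pass to a subsequence. This retains $\gtrsim H$ hard stations, in such a way that every occupied cube of side $H^{r_i}$ contains $H^{t_i+o(1)}$ of them.

Clearly $t_{i+1}\le t_i+k\xi$. By (6.2), the polygon through all stations has length at most $H^{1+8\eta}$. It meets $\lesssim H^{1-r_i}$ cubes of side $H^{r_i}$, so $t_i\ge r_i$.

Take the first $i$ with $t_i\ge0.7935$. Put $t=t_i$ and $R'=H^{r_i}$. Put $R=H^r$, where $r=r_{i-1}$ if $i>0$ and $r=\frac12$ if $i=0$. We have $t>23/29\ge b$. If $i>0$, then also $r_i\le t<0.794$ and $t_{i-1}<t$.

By (6.1) and bounded overlap, some occupied cube $Q$ of side $R'$ has
$$\operatorname{vol}(S\cap Q^*)\lesssim H^{\min(q+t,\;kr_i)}.\tag{6.4}$$
Let $x$ be its earliest retained station. By (6.2) and pigeonholing, there are $G\gtrsim H^t$ and a set $I$ of $\gtrsim H^t$ retained stations in $Q$ with $g(x,\cdot)\in[G,2G]$. At the loss of a constant factor, we may assume that the cubes $Q_1$ of side $R$ meeting $I$ have disjoint enlargements $Q_1^*$.

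*Step 4: the station $x$ is easy.* Put $h=\min(G/100,a_0)$, so that $h\gtrsim G\gg R$. In each $Q_1^*$ use the lattice $\mathcal L_h$. Take as threshold the largest multiple of $h$ lying at least $2h$ below all values on $I\cap Q_1$. These values differ by at most $2G$, so (6.3) applies.

Call a point *good* if it lies in an open component containing the shadow of a member of $I$. Good points have net gain at least $G/2$ from $x$. Their shadows in $\mathcal L_{a_0}$ lie in the same component of $S\cap Q_1^*$ as the shadow of the corresponding station.

Now group $I$ by these components of the sets $S\cap Q_1^*$. By pigeonholing, we find $p$ components, each of volume between $V$ and $2V$ and each carrying between $\nu$ and $2\nu$ stations, with $p\nu\gtrsim H^t$. Applying (6.3) at accuracy $a_0$ gives
$$V\gtrsim\nu\min(H^q,R^{q+3}).$$
Applying it at accuracy $h$ shows that the cells touching each component contain good points of volume at least $V'$, where
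$$V'\gtrsim\nu\min(H^{tq},R^{q+3}).$$

Use a trial of type III with target $G/2$, volume limit $2V$, and
$$m_1=\frac{C_1R'^k}{pV},\qquad m_2=\frac{C_2\operatorname{vol}(S\cap Q^*)}{pV},\qquad m_3=\frac{C_3V}{V'}.$$
For suitable constants, with probability at least $\frac12$, one of the $p$ components is hit, no hit is discarded, and a good point is drawn. The first readings, the explorations, and the readings of candidates cost respectively $\lesssim H^{e_1}$, $H^{e_2}$ and $H^{e_3}$, which we now bound.

If $i=0$, then $Q^*$ contains $O(1)$ points of $\mathcal L_{a_0}$, and the first two costs are negligible. If $i>0$, then
$$e_1=kr_i-t-2-\min\{q,(q+3)r\}.$$
We have $e_1<t$, by the two inequalities
$$(k-2)t<\tfrac k2+4,\qquad(\tfrac k2-5)r+k\xi<2t+2.$$
Both hold for $k\le19$ and $r\le t<0.794$.

The explorations cost $\lesssim m_2VH^{-q}\lesssim H^t/p\lesssim\nu$. So we may take $e_2=t_{i-1}<t$.

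Finally, for every $i$, (6.4) gives
$$e_3=\min\{q+t,kr_i\}-3t-\min\{tq,(q+3)r\}.$$
If $tq\le(q+3)r$, then $e_3\le q-(q+2)t<t$, because $t>b$. Otherwise $r<bt<0.8t$, and
$$e_3\le(\tfrac k2-5)r+k\xi-3t\le0.6t+k\xi<t.$$

Thus the cost of the trial is smaller than $G$ by a fixed power of $H$. The station $x$ is easy, a contradiction. ∎

The last step needs a number $t$ with $b<t<(k/2+4)/(k-2)$. For $k>2$ such a number exists exactly when $k^2-14k-96<0$, that is, when $k\le19$. The construction of Theorem 2 works in every larger dimension.
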